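\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\br}{\bm{\rho}}
\allowdisplaybreaks

\title{\LARGE A sharp tractability threshold for the control of\\ centrality rankings in bounded-degree\\ undirected asymmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares variation of the link weights that gives a network a fully prescribed $\alpha$-centrality vector can be computed locally. We study the nonconvex problem that arises when only a ranking, or another system of linear inequalities on the centralities, is prescribed. Consider networks with degrees at most $\Delta$, weights in $[0,1]$, unit initial importance, $\alpha\Delta<1$, and link-wise bounds that let no weight move by more than $\beta\le1$. We show that the worst-case complexity changes exactly when $\tau=2\alpha\Delta\beta/(1-\alpha\Delta)$ crosses one. For $\tau\le1$ the problem is convex in suitable variables, so every local optimum is global and can be approached in polynomial time. For $\tau<1$, a distributed feedback solves the version with smooth local penalties in a logarithmic number of rounds. For every $\tau>1$ and $\Delta\ge3$, that version can require linearly many rounds, and the ranking problem is NP-hard to approximate within some constant factor. If $\Delta$ is also large enough, it is NP-hard even to make one node catch up with another at minimum cost. Finally, we give a $(1+\tau/4)$-approximation for every $\tau$, and show that for large degrees a ratio linear in $\tau$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$.
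\end{abstract}

\section{Introduction}\label{sec:intro}
A centrality score is mostly used to put nodes in order. A search engine displays the first few, and an attacker strikes the first one. Whoever can alter the weights of a network therefore tends to have a goal of an ordinal kind: to promote a node above a rival, to keep a valuable node below some decoys, or to impose a whole ranking. It is natural to ask for the smallest alteration that achieves such a goal.

Several works treat the case in which all the scores are dictated. In~\cite{Nicosia}, it is shown that a subset of the nodes can impose any eigenvector centrality. For $\alpha$-centrality~\cite{Katz,Bonacich}, Montijano, Oliva and Gasparri~\cite{MOG} minimize the Frobenius norm of the variation under bounds on each weight. They observe that the problem splits into one quadratic program per node, and apply it to protection against targeted attacks. Letting the network choose its own target, in the form of a common level, is left there for future work. Prescribed Katz and PageRank vectors are enforced by optimization in~\cite{Cipolla}, and time-varying networks are considered in~\cite{Ogura,Durastante}.

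Less is known when the target is not a single vector. PageRank can be optimized by linear programming in the occupation measures of the random surfer~\cite{Fercoq}, but a least-squares penalty on the weights falls outside that framework. Hardness results are available for discrete edits of the graph~\cite{Csaji,Waniek}, and graph design for top-$k$ Katz rankings is studied in~\cite{Qin}. Closest to our question is~\cite{Benzi}, where a gradient system is used to search for the smallest Frobenius perturbation that brings the top entries of the eigenvector centrality to a tie. For the least-squares control of $\alpha$-centrality rankings we know of no earlier polynomial-time method with a global guarantee, and of no hardness result.

In this work, we keep the cost and the bounds of~\cite{MOG}, and replace the target vector by linear inequalities. For degrees at most $\Delta$, weights in $[0,1]$, variations at most $\beta\le1$, unit initial importance and $\alpha\Delta<1$, the problem turns out to be governed by
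\begin{equation}\label{eq:tau0}
\tau=\frac{2\alpha\Delta\beta}{1-\alpha\Delta}.
\end{equation}
We make four contributions.
i) For $\tau\le1$ we prove that the problem is convex after a change of variables. If the weights may range over all of $[0,1]$, the condition reads $\alpha\Delta\le1/3$.
ii) For smooth local penalties and $\tau<1$, we give a feedback that estimates and controls the centralities simultaneously, at a geometric rate independent of the size of the network. For $\tau>1$, every protocol can be forced to use as many rounds as the diameter.
iii) For every $\tau>1$ and $\Delta\ge3$, we exclude an approximation scheme unless $\mathrm{P}=\mathrm{NP}$. For large enough $\Delta$, the exact problem is NP-hard already for one prescribed score, for one comparison, or for a complete ranking.
iv) We give a $(1+\tau/4)$-approximation, which for large degrees is optimal up to a constant factor.
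Our rankings allow ties, and the NP-hard instances use the possibility, present in~\cite{MOG}, of giving some links equal lower and upper bounds.

The picture resembles that of the hard-core model, where one threshold marks both the onset of long-range dependence and the end of efficient computation~\cite{Weitz,Sly}. Our change of variables is the classical passage to occupation measures~\cite{Manne,Fercoq}. It linearizes the constraints but makes the individual terms of the cost nonconvex. The main new step is an inequality showing that their sum remains convex exactly up to $\tau=1$.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:convex} proves convexity, and Section~\ref{sec:dist} deals with distributed protocols. Sections~\ref{sec:hard} and~\ref{sec:approx} contain the results on hardness and approximation. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

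\section{Preliminaries}\label{sec:pre}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be an undirected graph with $N$ nodes, and let $\mathcal{N}_i$ be the set of neighbors of $i$. Each edge $\{i,j\}$ carries two \emph{links}, $(i,j)$ and $(j,i)$, whose weights may differ. All weight matrices vanish outside the links. We are given an influence matrix $\W$ and bounds $\underline{\W}\le\W\le\overline{\W}$. The admissible variations form the box
\[
\mathcal{B}=\{\X:\ \underline{\W}\le\W+\X\le\overline{\W}\}.
\]
A link is \emph{frozen} if its two bounds coincide. We write $\A=[a_{ij}]=\W+\X$. The $\alpha$-centrality with initial importance $\z$ is $\br(\X)=(\I-\alpha\A^T)^{-1}\z$, that is,
\begin{equation}\label{eq:rho}
\rho_i=z_i+\alpha\sum_{j\in\mathcal{N}_i}a_{ji}\rho_j .
\end{equation}
We say that the link $(j,i)$ \emph{enters} $i$.

\begin{assumption}\label{ass}
For all nodes and links, $|\mathcal{N}_i|\le\Delta$, $1\le z_i\le\zeta$, $0\le\underline{w}_{ij}\le\overline{w}_{ij}\le1$, and
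$[\underline{w}_{ij},\overline{w}_{ij}]\subseteq[w_{ij}-\beta,w_{ij}+\beta]$, where $0<\beta\le1$. Moreover, $0<\kappa:=\alpha\Delta<1$.
\end{assumption}

This assumption is in force throughout. We define
\[
R=\frac{\zeta}{1-\kappa},\qquad \tau=2\beta\kappa R .
\]
In all the lower bounds we take $\z=\mathbf{1}$ and $\zeta=1$. Then $\tau$ is given by Eq.~\eqref{eq:tau0}, and $\tau>1$ means $\kappa(1+2\beta)>1$.

The induced $1$-, $2$- and $\infty$-norms of $\alpha\A$ are at most $\kappa$. By the Neumann series, $\br$ is nondecreasing in every weight and $1\le\rho_i\le R$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

The problem we study is
\begin{equation}\label{eq:prob}
\begin{aligned}
J^*=\min_{\X\in\mathcal{B}}\quad & J(\X):=\tfrac12\|\X\|^2\\
\text{subject to}\quad & \mathbf{C}\br(\X)\ge\mathbf{b}.
\end{aligned}
\end{equation}
The linear system is the \emph{specification}. A \emph{comparison} is an inequality $\rho_i\ge\rho_j$, a \emph{ranking} is a set of comparisons, and a \emph{complete ranking} is a chain of comparisons through all the nodes. The problem of~\cite{MOG} corresponds to the specification $\br=\br^*$. In statements on running time, all data are rational.

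\section{Convexity of Centrality Control}\label{sec:convex}
In this section we show that Problem~\eqref{eq:prob} is convex for $\tau\le1$ when it is expressed in the \emph{flows} $f_{ji}=\alpha a_{ji}\rho_j$. For a vector $\f$ indexed by the links, let $\rho_i(\f)=z_i+\sum_jf_{ji}$ and
\[
\mathcal{F}=\{\f\ge\mathbf{0}:\ \alpha\underline{w}_{ji}\rho_j(\f)\le f_{ji}\le\alpha\overline{w}_{ji}\rho_j(\f)\}.
\]

\begin{lemma}\label{lem:flow}
The map $\X\mapsto\f$ is a homeomorphism from $\mathcal{B}$ onto the polytope $\mathcal{F}$, and $\br(\X)=\br(\f)$. Its inverse is
\begin{equation}\label{eq:inverse}
x_{ji}(\f)=\frac{f_{ji}}{\alpha\rho_j(\f)}-w_{ji}.
\end{equation}
\end{lemma}
\begin{proof}
For $\X\in\mathcal{B}$, Eq.~\eqref{eq:rho} gives $\br(\X)=\br(\f)$, hence $\f\in\mathcal{F}$. For $\f\in\mathcal{F}$ we have $\br(\f)\ge\z>\mathbf{0}$, so Eq.~\eqref{eq:inverse} defines a matrix of $\mathcal{B}$. For this matrix, $\br(\f)$ solves Eq.~\eqref{eq:rho}, whose solution is unique. Both maps are continuous.
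\end{proof}

Thus the feasible set of Problem~\eqref{eq:prob} is a polytope in the flows, whatever the value of $\tau$. The difficulty has moved to the cost, which is now a sum of squares of ratios. We handle it by means of the following scalar inequality.

\begin{lemma}\label{lem:scalar}
If $1\le r\le R$ and $0\le k\le1-1/R$, then for all real $u$ and $s$,
\begin{equation}\label{eq:scalar}
\frac{r^2(ku+s/R)^2}{1+kr}\le ru^2+2s^2-2su .
\end{equation}
\end{lemma}
\begin{proof}
The left-hand side is convex in $k$, being the square of an affine function over a positive affine function. It therefore suffices to check the two endpoints. For $k=0$ it is at most $s^2$, while the right-hand side is at least $s^2+(s-u)^2$.

For $k=1-1/R$, put $g=1-r/R\in[0,1]$ and $v=s-u$. Then $1+kr=r+g$ and $r(ku+s/R)=ru+(1-g)v$. We must show that
\begin{multline*}
(r+g)(ru^2+2uv+2v^2)-\big(ru+(1-g)v\big)^2\\
=gr\,u^2+2g(1+r)\,uv+(2r-1+4g-g^2)\,v^2
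\end{multline*}
is nonnegative. The diagonal coefficients of this quadratic form are nonnegative, and its determinant is
\[
g\big[r(2r-1-g^2)-g(r-1)^2\big].
\]
The bracket is at least $2r(r-1)-(r-1)^2\ge0$.
\end{proof}

\begin{theorem}\label{th:convex}
Along every segment of $\mathcal{F}$ traversed at constant speed,
\begin{equation}\label{eq:hess}
\ddot J\ge(1-\tau)\|\dot\X\|^2 .
\end{equation}
Consequently, if $\tau\le1$, then $J$ is convex in the flows and every local minimizer of Problem~\eqref{eq:prob} is global. In that case one can decide feasibility, and find a feasible $\X$ with $J(\X)\le J^*+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Both $\f$ and $\br$ are affine along the segment. Let $u_j=\dot\rho_j/\rho_j$. Differentiating $f_{ji}=\alpha a_{ji}\rho_j$ twice gives $\ddot x_{ji}=-2\dot x_{ji}u_j$. Since $|x_{ji}|\le\beta$,
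\begin{equation}\label{eq:second}
\ddot J\ge\|\dot\X\|^2-2\beta\sum_{(j,i)}|\dot x_{ji}||u_j| .
\end{equation}

Put $k_{ji}=\kappa a_{ji}$ and $s_{ji}=\kappa R|\dot x_{ji}|$, and note that $0\le k_{ji}\le\kappa\le1-1/R$. Eq.~\eqref{eq:rho} and its derivative give
\begin{align*}
\rho_i&\ge\frac1\Delta\sum_{j\in\mathcal{N}_i}(1+k_{ji}\rho_j),\\
\rho_i|u_i|&\le\frac1\Delta\sum_{j\in\mathcal{N}_i}\rho_j\big(k_{ji}|u_j|+s_{ji}/R\big).
\end{align*}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:scalar},
\begin{align*}
\rho_iu_i^2&\le\frac1\Delta\sum_{j\in\mathcal{N}_i}\frac{\rho_j^2(k_{ji}|u_j|+s_{ji}/R)^2}{1+k_{ji}\rho_j}\\
&\le\frac1\Delta\sum_{j\in\mathcal{N}_i}\big(\rho_ju_j^2+2s_{ji}^2-2s_{ji}|u_j|\big).
\end{align*}
We now sum over $i$. Each $j$ has at most $\Delta$ neighbors, so the terms $\rho_ju_j^2$ on the right contribute no more than the whole left-hand side. Hence $\sum s_{ji}|u_j|\le\sum s_{ji}^2$, which is
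\[
\sum_{(j,i)}|\dot x_{ji}||u_j|\le\kappa R\,\|\dot\X\|^2 .
\]
Together with Eq.~\eqref{eq:second}, this proves Eq.~\eqref{eq:hess}.

For $\tau\le1$ we are minimizing a convex function over a rational polytope, and by Lemma~\ref{lem:flow} local minimizers in $\X$ and in $\f$ correspond. Feasibility is a linear program. The value and gradient of $J$ at a rational point of $\mathcal{F}$ are computable in polynomial time, and $0\le J\le N\Delta$. The last claim thus follows from the ellipsoid method~\cite{GLS}, run in the affine hull of the feasible polytope.
\end{proof}

\begin{remark}[Hubs]
Let $[m_{ji}]$ be positive on the links, with row and column sums at most $\Delta$. Suppose that $0\le a_{ji}\le m_{ji}$ and $|x_{ji}|\le\beta m_{ji}$ on $\mathcal{B}$. Apply the proof to $a_{ji}/m_{ji}$ and $x_{ji}/m_{ji}$, with the weights $m_{ji}/\Delta$ in place of $1/\Delta$. It shows that the weighted cost $\frac12\sum x_{ji}^2/m_{ji}$ is convex in the flows for $\tau\le1$, with no bound on the degrees.
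\end{remark}

\begin{remark}[Attack protection]
The defense of~\cite{MOG} makes all centralities equal. Leaving their common level $\ell$ free is easy for every $\tau$, since Eq.~\eqref{eq:rho} is then linear in $\X$ and $1/\ell$. For $\tau\le1$, Theorem~\ref{th:convex} also covers less demanding defenses. One may ask that each valuable node rank below given decoys, or that all centralities lie within a given ratio of each other.
\end{remark}

\section{Distributed Estimation and Control}\label{sec:dist}
In this section the specification is replaced by a penalty that the nodes can evaluate locally. We call
\[
P(\br)=\sum_{i\in\mathcal{V}}P_i(\rho_i)+\sum_{\{i,j\}\in\mathcal{E}}P_{ij}(\rho_i,\rho_j)
\]
\emph{$M$-local} if, for arguments in $[1,R]$, each term is convex and has a gradient that is $M$-Lipschitz and bounded by $M$. Each term is initially known only to the nodes it involves. The goal is to minimize over $\mathcal{B}$ the function
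\[
\Phi(\X)=J(\X)+P(\br(\X)).
\]

\subsection{A feedback protocol below the threshold}
As in~\cite{MOG}, node $i$ is in charge of the links that enter it. It runs
\begin{subequations}\label{eq:alg}
\begin{align}
c_i(t+1)&=z_i+\alpha\sum_{j\in\mathcal{N}_i}a_{ji}(t)c_j(t),\label{eq:alga}\\
\lambda_i(t+1)&=\partial_iP(\mathbf{c}(t))+\alpha\sum_{j\in\mathcal{N}_i}a_{ij}(t)\lambda_j(t),\label{eq:algb}\\
x_{ji}(t+1)&=\Pi_{ji}\big[(1-\eta)x_{ji}(t)-\eta\alpha c_j(t)\lambda_i(t)\big],\label{eq:algc}
\end{align}
\end{subequations}
from $\mathbf{c}(0)=\z$, $\bm\lambda(0)=\mathbf{0}$ and $\X(0)=\mathbf{0}$. Here $\Pi_{ji}$ is the projection onto the admissible interval of $x_{ji}$. Eq.~\eqref{eq:alga} is the estimator used in~\cite{MOG}, now running on moving weights. Eq.~\eqref{eq:algb} sends marginal penalties in the opposite direction, which is possible because $\mathcal{G}$ is undirected. In each round, node $i$ sends to its neighbor $j$ the two numbers $c_i$ and $a_{ji}\lambda_i$.

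\begin{theorem}\label{th:dist}
Let $\tau<1$ and let $P$ be $M$-local. Then $\Phi$ has a unique minimizer $\X_P$ on $\mathcal{B}$. There are $\eta,K>0$ and $\theta\in(0,1)$, depending only on $\Delta,\alpha,\beta,\zeta$ and $M$, such that the protocol~\eqref{eq:alg} satisfies
\[
\|\X(t)-\X_P\|^2+\|\mathbf{c}(t)-\br(\X_P)\|^2\le KN(1-\theta)^t .
\]
\end{theorem}
\begin{proof}
All constants below depend only on the listed parameters. Let $\bar{\bm\lambda}(\X)=(\I-\alpha\A)^{-1}\nabla P(\br(\X))$. Differentiating Eq.~\eqref{eq:rho} gives
\[
\partial\Phi/\partial x_{ji}=x_{ji}+\alpha\rho_j\bar\lambda_i .
\]
The entries of $\br$ and $\bar{\bm\lambda}$ are bounded by constants. If $\Y$ vanishes outside the links, then $\|\Y\mathbf{v}\|$ and $\|\Y^T\mathbf{v}\|$ are at most $\sqrt\Delta\,\|\Y\|\|\mathbf{v}\|_\infty$. By the resolvent identity and the degree bound, there is thus a constant $L$ such that $\br$, $\bar{\bm\lambda}$, $\nabla\Phi$ and $\f$ are $L$-Lipschitz on $\mathcal{B}$. We may also assume that $\nabla P$ is $L$-Lipschitz on $[1,R]^N$, and that the map~\eqref{eq:inverse} is $L$-Lipschitz on $\mathcal{F}$.

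By Eq.~\eqref{eq:hess}, $\Phi$ is $m$-strongly convex in the flows, with $m=(1-\tau)/L^2$. This gives uniqueness. Let $\f_P$ be the flow of $\X_P$, and let $\Phi^*=\Phi(\X_P)$.

Consider one round. Write $\X=\X(t)$ and $\D=\X(t+1)-\X$. Eq.~\eqref{eq:algc} is a projected gradient step with gradient $\nabla\Phi(\X)+\mathbf{E}$, where $e_{ji}=\alpha(c_j\lambda_i-\rho_j\bar\lambda_i)$. Hence $\X+\D$ minimizes
\[
\langle\nabla\Phi(\X)+\mathbf{E},\Y-\X\rangle+\frac{\|\Y-\X\|^2}{2\eta}
\]
over $\Y\in\mathcal{B}$. The function $\Phi(\Y)$ differs from its linearization at $\X$ by at most $\frac L2\|\Y-\X\|^2$. Using also $|\langle\mathbf{E},\mathbf{Z}\rangle|\le2\eta\|\mathbf{E}\|^2+\|\mathbf{Z}\|^2/(8\eta)$ for $\mathbf{Z}=\D$ and $\mathbf{Z}=\Y-\X$, we obtain, for $\eta\le1/(4L)$ and all $\Y\in\mathcal{B}$,
\[
\Phi(\X+\D)\le\Phi(\Y)+\frac{\|\Y-\X\|^2}{\eta}-\frac{\|\D\|^2}{4\eta}+4\eta\|\mathbf{E}\|^2 .
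\]
As in the analysis of policy gradients in~\cite{Zhang}, we take for $\Y$ the point with flow $(1-\theta)\f+\theta\f_P$. Let $\theta=m\eta/(4L^2)$, with $\eta$ so small that $\theta\le1/2$. Then
\[
\frac{\|\Y-\X\|^2}{\eta}\le\frac m2\theta(1-\theta)\|\f-\f_P\|^2 ,
\]
and strong convexity yields
\begin{multline}\label{eq:descent}
\Phi(\X+\D)-\Phi^*\le(1-\theta)(\Phi(\X)-\Phi^*)\\
-\frac{\|\D\|^2}{4\eta}+4\eta\|\mathbf{E}\|^2 .
\end{multline}

Next, the errors $e_c=\|\mathbf{c}-\br(\X)\|$ and $e_\lambda=\|\bm\lambda-\bar{\bm\lambda}(\X)\|$ satisfy
\begin{align*}
e_c(t+1)&\le\kappa e_c(t)+L\|\D\|,\\
e_\lambda(t+1)&\le\kappa e_\lambda(t)+Le_c(t)+L\|\D\| .
\end{align*}
Put $e=e_\lambda+2Le_c/(1-\kappa)$ and $\bar\kappa=(1+\kappa)/2$. Since $\mathbf{c}(t)$ stays in $[1,R]^N$, there is a constant $L'$ with $\|\mathbf{E}\|\le L'e(t)$ and $e(t+1)\le\bar\kappa e(t)+L'\|\D\|$. By convexity of the square,
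\[
e(t+1)^2\le\bar\kappa e(t)^2+\frac{L'^2}{1-\bar\kappa}\|\D\|^2 .
\]
Choose $\eta$ so small that $\bar\kappa+4\eta L'^2\le1-\theta$. This also gives $L'^2/(1-\bar\kappa)\le1/(4\eta)$. Adding the last display to Eq.~\eqref{eq:descent}, we see that $V(t)=\Phi(\X(t))-\Phi^*+e(t)^2$ satisfies $V(t+1)\le(1-\theta)V(t)$. Finally, $V(0)=O(N)$, and by strong convexity the quantity in the statement is $O(V(t))$.
\end{proof}

\begin{remark}[Rankings]
Suppose that a feasible specification consists of comparisons between neighbors, and take $P=\frac\gamma2\|(\mathbf{b}-\mathbf{C}\br)_+\|^2$. Since $\Phi^*\le J^*$, the limit has cost at most $J^*$ and total squared violation at most $2J^*/\gamma$. By compactness and uniqueness, it tends to the solution of Problem~\eqref{eq:prob} as $\gamma\to\infty$. The rate $\theta$ depends on $\gamma$.
\end{remark}

\subsection{Loss of locality above the threshold}
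Let $\z=\mathbf{1}$. Suppose that a node and its $\Delta$ neighbors all have centrality $\ell$, and that the links entering it have nominal weight $w$. Its cheapest variation is uniform and, if admissible, costs
\begin{equation}\label{eq:phi}
\varphi(\ell)=\frac{\Delta}{2\kappa^2}\Big(\omega-\frac1\ell\Big)^2,\qquad \omega=1-\kappa w .
\end{equation}
The sign of $\varphi''(\ell)$ is that of $3/\ell-2\omega$. The next lemma exhibits a line that supports such a function at two points.

\begin{lemma}\label{lem:well}
Let $0<y_1<2\omega/3$, and put $y_0=\omega-y_1/2$, $\mu=y_0^2y_1$ and $\nu=\omega^2-y_0^2-2y_0y_1$. Then $y_1<y_0<\omega$, and
\[
(\omega-1/\ell)^2\ge\mu\ell+\nu\qquad\text{for }0<\ell\le1/y_1,
\]
with equality exactly at $\ell_0=1/y_0$ and $\ell_1=1/y_1$.
\end{lemma}
\begin{proof}
The bounds on $y_0$ are immediate. Expanding shows that the difference of the two sides is $\ell(1/\ell-y_0)^2(1/\ell-y_1)$.
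\end{proof}

\begin{theorem}\label{th:local}
Let $\z=\mathbf{1}$ and $\tau>1$. There are $M,\delta>0$, depending only on $\Delta,\alpha$ and $\beta$, with the following property. Take any connected $\Delta$-regular graph with $w_{ij}=\underline{w}_{ij}=1-\beta$ and $\overline{w}_{ij}=1$, and any node $o$. There are two $M$-local penalties $P^\pm$, differing only in the term $P_o$, such that any corresponding minimizers $\X^\pm$ satisfy
\[
\sum_{j\in\mathcal{N}_i}(x^-_{ji}-x^+_{ji})\ge\delta\qquad\text{for every node } i .
\]
Hence a protocol in which each node finds its entries of a minimizer, each with error below $\delta/(2\Delta)$, needs in the worst case at least as many rounds as the diameter.
\end{theorem}
\begin{proof}
Let $w=1-\beta$. By Eq.~\eqref{eq:rho} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:node}
\frac12\sum_jx_{ji}^2\ge\frac{\big(\rho_i-1-\alpha w\sum_j\rho_j\big)^2}{2\alpha^2\sum_j\rho_j^2},
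\end{equation}
where the sums run over $\mathcal{N}_i$. The right-hand side is smooth on $[1,R]^{\Delta+1}$ and symmetric in the neighbors. It equals $\varphi(\rho_i)$ when all $\rho_j=\rho_i$. By Taylor's theorem it is at least
\[
\varphi(\rho_i)+h(\rho_i)\sum_j(\rho_j-\rho_i)-K_1\sum_j(\rho_j-\rho_i)^2,
\]
for a smooth function $h$ and a constant $K_1$. In the sum over $i$, the two linear terms of an edge add up to $-(h(\rho_i)-h(\rho_j))(\rho_i-\rho_j)$. Writing $Q=\sum_{\{i,j\}\in\mathcal{E}}(\rho_i-\rho_j)^2$, we obtain $J\ge\sum_i\varphi(\rho_i)-K_2Q$ for a constant $K_2\ge0$.

We apply Lemma~\ref{lem:well} with $y_1=1-\kappa$ and $\omega=y_1+\kappa\beta$. Its hypothesis is precisely $\tau>1$, and $\ell_1=R$. Define
\[
P(\br)=(K_2+1)Q-\frac{\Delta}{2\kappa^2}\sum_i(\mu\rho_i+\nu).
\]
Then $\Phi\ge Q+\sum_iU(\rho_i)$, where $U$ is continuous and nonnegative on $[1,R]$ and vanishes only at $\ell_0$ and $R$. Moreover, $\Phi=0$ at the two uniform variations that produce these levels, and both are admissible.

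Let $P^\pm=P\pm\epsilon\rho_o$, and keep the symbol $\Phi$ for $J+P$. At $\X^-$ we have $\Phi-\epsilon\rho_o\le-\epsilon R$. This forces $\rho_o=R$ and $Q=0$. Thus $\br=R\mathbf{1}$, and $\sum_ja_{ji}=(1-y_1)/\alpha$ for all $i$.

At $\X^+$ we have $\Phi+\epsilon\rho_o\le\epsilon\ell_0$. Hence $\rho_o\le\ell_0$, and both $Q$ and each $U(\rho_i)$ are at most $\epsilon R$. If $\epsilon$ is small, independently of the graph, every centrality is close to $\ell_0$ or to $R$, and neighbors are close to the same value. By connectivity all are close to $\ell_0$. By Eq.~\eqref{eq:rho}, $\sum_ja_{ji}$ is then close to $(1-y_0)/\alpha$, so $\delta=(y_0-y_1)/(2\alpha)$ works for small $\epsilon$.

Finally, a node at distance $d$ from $o$ cannot distinguish $P^+$ from $P^-$ in fewer than $d$ rounds.
\end{proof}

For fixed $\Delta\ge2$ there are connected $\Delta$-regular graphs with diameter of order $N$. At a small fixed accuracy, the worst-case number of rounds therefore jumps from $O(\log N)$ to $\Omega(N)$ as $\tau$ crosses one.

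\section{Hardness of Ranking Control}\label{sec:hard}
In this section we show that no other method can push Theorem~\ref{th:convex} beyond $\tau=1$, unless $\mathrm{P}=\mathrm{NP}$. We take $\z=\mathbf{1}$, and regard $\Delta$, $\alpha$ and $\beta$ as fixed. Using concave costs to encode binary choices is a standard idea~\cite{Sahni}. Our task is to realize it arbitrarily close to the threshold.

We say that $i$ \emph{listens to $j$ with weight $w$} if we add the edge $\{i,j\}$ with frozen weights $a_{ji}=w$ and $a_{ij}=0$. A \emph{relay} is a path of new nodes in which each listens to its predecessor with weight one. Suppose that $p_1,\dots,p_n$ is a relay, and that each $p_l$ also listens to a node $j_l$ with weight $d_l\alpha^l$, the edge being omitted if $d_l=0$. Then
\begin{equation}\label{eq:relay}
\rho_{p_l}=\sum_{m=0}^{l-1}\alpha^m+\alpha^{l+1}\sum_{m=1}^{l}d_m\rho_{j_m}.
\end{equation}

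\begin{lemma}\label{lem:compile}
Let $\Delta\ge3$. Linear inequalities that involve only nodes of degree less than $\Delta$ can be replaced, in polynomial time, by equivalent comparisons. This is done by adding nodes and frozen links, and preserves Assumption~\ref{ass}.
\end{lemma}
\begin{proof}
Add a node $o$, whose centrality is one. To $o$ and to each node $i$ involved, attach a relay $i^1,i^2,\dots$ with one node per inequality, where $i^1$ listens to $i$ with weight one. Then $\rho_{i^k}$ equals $\alpha^k\rho_i$ plus a constant, and $\rho_{o^k}$ is a positive constant. So the $k$-th inequality can be written as $\sum_{l=1}^nd_l\rho_{j_l}\ge0$, where the $j_l$ are the nodes with superscript $k$ and, after scaling, $|d_l|\le1$.

Build two relays $p$ and $q$ as in Eq.~\eqref{eq:relay}, with coefficients $(d_l)_+$ and $(-d_l)_+$, respectively. The inequality becomes $\rho_{p_n}\ge\rho_{q_n}$. New nodes have degree at most three, old nodes gain at most one neighbor, and old centralities are unaffected. All numbers have polynomial size.
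\end{proof}

\subsection{Hardness for every degree}

\begin{theorem}\label{th:apx}
Let $\z=\mathbf{1}$, $\Delta\ge3$ and $\tau>1$. There is $\varepsilon>0$ such that approximating $J^*$ within a factor $1+\varepsilon$ is NP-hard, even when the specification is a feasible ranking.
\end{theorem}
\begin{proof}
We first build a gadget of constant size whose cost is a strictly concave function of one parameter. Choose a rational $w^*<1$ with $\kappa w^*(1+2\beta)>1$, and let $\ell^*=1/(1-\kappa w^*)<R$. Choose an integer $r$ with $\kappa^rR\le R-\ell^*$. Take a connected $\Delta$-regular graph on $n$ nodes, and delete an edge $\{p,q\}$ that lies on a cycle. Let $Z$ be the set of nodes within distance $r$ of $\{p,q\}$. A node outside $Z$ is a \emph{rim} node if it has a neighbor in $Z$, and a \emph{bulk} node otherwise. The number of nodes that are not bulk is bounded independently of $n$.

Freeze at one all links that enter $Z$. Require, by comparisons, that all nodes outside $Z$ have the same centrality, and call it $\ell$. For $j\in Z$, Eq.~\eqref{eq:rho} makes $\rho_j$ an affine function $\rho_j(\ell)$, whose slope lies in $(0,1]$ by connectivity.

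At $\ell=\ell^*$, every node $j$ at distance at least $m$ from $\{p,q\}$ satisfies
\[
R-\rho_j\le\max\{R-\ell^*,\ \kappa^mR\}.
\]
Indeed, this is clear for $m=0$ and for $j\notin Z$. It follows by induction in general, because $R-\rho_j=\alpha\sum_{k\in\mathcal{N}_j}(R-\rho_k)$ on $Z\setminus\{p,q\}$. In particular, all neighbors of rim nodes have $\rho_j(\ell^*)\ge\ell^*$.

Give the links entering a rim node $i$ the nominal weight
\[
w_i=\frac{\ell^*-1}{\alpha\sum_{j\in\mathcal{N}_i}\rho_j(\ell^*)}\in(0,w^*],
\]
and a small interval around it. For $\ell$ near $\ell^*$ these bounds are inactive, so the least cost of $i$ is the right-hand side of Eq.~\eqref{eq:node} with $w=w_i$. The expression squared in the numerator is affine in $\ell$, vanishes at $\ell^*$, and has slope in $[0,1]$. The second derivative of this cost at $\ell^*$ is therefore at most $1/\alpha^2$.

Give the links entering bulk nodes the nominal weight $w=(1-\beta)w^*$ and the interval $[w,\min\{1,w+\beta\}]$, which has $w^*$ in its interior. For $\ell$ near $\ell^*$, each bulk node has least cost $\varphi(\ell)$. We have $\varphi''(\ell^*)<0$, since
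\[
3/\ell^*-2\omega=1-\kappa w^*(1+2\beta)<0 .
\]
Fix $n$ so large that the total least cost $G(\ell)$ has $G''(\ell^*)<0$. Then fix rationals $\ell_-<\ell^*<\ell_+$ such that every level in $[\ell_-,\ell_+]$ is attainable, and $G$ is positive and strictly concave there. The quantity $y=(\ell-\ell_-)/(\ell_+-\ell_-)$ is an affine function of $\rho_p$, and $p$ has degree $\Delta-1$. By Lemma~\ref{lem:compile}, we may impose linear inequalities on the values $y$ of different copies of the gadget.

We now use the following form of the PCP theorem~\cite{Feige}. Consider formulas with three distinct variables per clause, in which each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

Given such a formula with $m$ variables, take one gadget for each literal $v$. Impose $y_v\ge0$ and $y_v+y_{\neg v}=1$, and require the three values of each clause to sum to at least one. The point $y\equiv1/2$ is feasible. Let $G_0=G(\ell_-)+G(\ell_+)$. By strict concavity, the two gadgets of a variable cost at least $G_0$, and this is attained when $y_v\in\{0,1\}$. They cost at least $G_0+\delta$ when $y_v\in[1/3,2/3]$, for a constant $\delta>0$.

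If the formula is satisfiable, then $J^*=mG_0$. In the other case, round a feasible $y$ to a nearest assignment. Each violated clause contains a literal with value in $[1/3,1/2]$. There are at least $5m\varepsilon_0/3$ such clauses, hence at least $m\varepsilon_0/3$ such variables. Thus $J^*\ge m(G_0+\delta\varepsilon_0/3)$.
\end{proof}

\subsection{A single requirement}
Prescribing all $N$ centralities leads to a problem that is solved after one round of communication~\cite{MOG}. Prescribing only one can be NP-hard. The hypothesis below holds for any fixed $\kappa$ and $\beta$ with $\tau>1$, once $\Delta$ is large enough.

\begin{theorem}\label{th:single}
Let $\z=\mathbf{1}$, $\Delta\ge3$ and $\alpha(\Delta-1)(1+2\beta)>1$. Deciding whether $J^*$ is at most a given number is NP-hard for each of the following kinds of specification: a prescribed centrality for one node, one comparison, or a complete ranking.
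\end{theorem}
\begin{proof}
Let $d=\Delta-1$ and $\kappa'=\alpha d$. Consider the complete bipartite graph $K_{d,d}$, with nominal weight $w$ and interval $[w,\bar w]$ on every link. Put $\omega=1-\kappa'w$ and $y_1=1-\kappa'\bar w$. The mean centrality $\ell$ lies in $[1/\omega,1/y_1]$. We claim that the cost of this gadget satisfies
\begin{equation}\label{eq:bip}
\alpha^2J\ge(\omega-1/\ell)^2 .
\end{equation}
Equality holds for uniform variations, which give all nodes the same centrality. In general, let $n_1,n_2$ be the Frobenius norms of the two blocks of $\X$. The two blocks of $\alpha\A$ have spectral norms at most $\sigma_i=\kappa'w+\alpha n_i\le\kappa'$. The Neumann series gives
\[
\ell\le\frac{2+\sigma_1+\sigma_2}{2(1-\sigma_1\sigma_2)}\le\frac{1}{1-(\sigma_1+\sigma_2)/2}.
\]
Hence $0\le\omega-1/\ell\le\alpha(n_1+n_2)/2$, which implies Eq.~\eqref{eq:bip}.

We reduce from \textsc{Subset Sum}~\cite{GJ}: given positive integers $s_1,\dots,s_m$ and $T\le\sum_ks_k$, does some subset sum to $T$? The hypothesis implies $\kappa'>1/3$, so the interval $(1-\kappa',\min\{2\kappa'\beta,2/3\})$ is nonempty. Choose equally spaced rationals $S_1>\dots>S_m$ in it. Put $h_k=\epsilon s_k/S_k$. Here $\epsilon>0$ has polynomial size and is so small that the intervals $[S_k-h_k,S_k+h_k]$ are disjoint and lie in the same interval.

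Take one gadget for each $k$, with
\[
\omega=(3S_k-h_k)/2,\qquad y_1=S_k-h_k .
\]
Then $w\ge0$, $\bar w\le1$ and $\bar w-w=(S_k+h_k)/(2\kappa')\le\beta$. Lemma~\ref{lem:well} applies with $y_0=S_k$, and
\[
(\omega-y_1)^2-(\omega-y_0)^2=S_kh_k=\epsilon s_k .
\]
Let $\mu_k,\nu_k$ be the constants of that lemma, let $\ell^{(k)}$ be the mean centrality of gadget $k$, and put
\[
\Lambda=\sum_k\big(\mu_k\ell^{(k)}+\nu_k\big),\qquad B_0=\sum_k\frac{(S_k-h_k)^2}{4}.
\]
By Eq.~\eqref{eq:bip} and Lemma~\ref{lem:well}, $\alpha^2J\ge\Lambda$. Equality forces every gadget to be at one of its two contact levels. In that case $\Lambda=B_0+\epsilon\sum_{k\in I}s_k$, where $I$ is the set of gadgets at the upper level. Conversely, every $I$ is realized with equality by a variation $\X_I$ that is uniform on each gadget. Let $B=B_0+\epsilon T$. Under either of the specifications $\Lambda=B$ and $\Lambda\ge B$, we conclude that $J^*\le B/\alpha^2$ if and only if some subset sums to $T$.

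Up to a constant, $\Lambda$ is a combination of the centralities of the $n=2dm$ gadget nodes, with coefficients in $(0,1)$. Divide these coefficients by $nR$, and use them to build a relay $p_1,\dots,p_n$ as in Eq.~\eqref{eq:relay}. With $b_l=\sum_{i=0}^{l-1}\alpha^i$, we have $b_l\le\rho_{p_l}<b_{l+1}$ for every admissible $\X$. The two specifications become $\rho_{p_n}=\rho^*$ and $\rho_{p_n}\ge\rho^*$. The number $\rho^*$ lies in $[b_n,b_{n+1})$, because $B$ lies between two attainable values of $\Lambda$. This settles the first case.

Since $\alpha<1/3$, we have $b_{n+1}<1+3\alpha/2<3/2$. Let a new node $q$ listen to two new leaves, each with weight $(\rho^*-1)/(2\alpha)\le1$. Then $\rho_q=\rho^*$, and the comparison $\rho_{p_n}\ge\rho_q$ settles the second case.

For the third case, list the nodes in nondecreasing order as follows: the two leaves, $p_1,\dots,p_{n-1}$, $q$, $p_n$, and then the nodes of gadgets $1,\dots,m$. This ranking implies $\Lambda\ge B$. It is satisfied by every $\X_I$ with $\Lambda=B$, since the levels of the gadgets then exceed $3/2$ and increase with $k$. So the same equivalence holds.
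\end{proof}

\section{Approximation Beyond the Threshold}\label{sec:approx}
In this section we show that $\tau$ also determines, up to a constant factor, how well the problem can be approximated.

\begin{theorem}\label{th:approx}
i) For every $\tau$, if Problem~\eqref{eq:prob} is feasible, one can find a feasible $\X$ with
\[
J(\X)\le\Big(1+\frac{\tau^2}{4(1+\tau)}\Big)J^*+\varepsilon
\]
in time polynomial in the input size and $\log(1/\varepsilon)$. In particular, the ratio $1+\tau/4$ is achievable in polynomial time.

ii) Let $\z=\mathbf{1}$, and fix $\kappa$ and $\beta$ with $\tau\ge30$. For every large enough $\Delta$, with $\alpha=\kappa/\Delta$, it is NP-hard to find a feasible $\X$ with $J(\X)\le\frac{\tau}{20}J^*$, even when the specification is a feasible ranking.
\end{theorem}
\begin{proof}
i) Let $\underline{\br}$ and $\overline{\br}$ be the centralities of $\underline{\W}$ and $\overline{\W}$. Since
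\[
\overline{\br}-\underline{\br}=(\I-\alpha\underline{\W}^T)^{-1}\alpha(\overline{\W}-\underline{\W})^T\overline{\br}
\]
and $\alpha(\overline{\W}-\underline{\W})^T\overline{\br}\le\tau\mathbf{1}\le\tau\z$, we have $\overline{\br}\le(1+\tau)\underline{\br}$. Let
$\chi_j(r)=(\underline{\rho}_j+\overline{\rho}_j)r-\underline{\rho}_j\overline{\rho}_j$
be the chord of $r^2$ over $[\underline{\rho}_j,\overline{\rho}_j]$. On that interval,
\[
1\le\frac{\chi_j(r)}{r^2}\le\frac{(\underline{\rho}_j+\overline{\rho}_j)^2}{4\underline{\rho}_j\overline{\rho}_j}\le1+\frac{\tau^2}{4(1+\tau)}=:\Gamma .
\]
The function
\[
\tilde J(\f)=\sum_{(j,i)}\frac{\big(f_{ji}-\alpha w_{ji}\rho_j(\f)\big)^2}{2\alpha^2\chi_j(\rho_j(\f))}
\]
is convex on $\mathcal{F}$, as each term is the square of an affine function over a positive affine function. By Eq.~\eqref{eq:inverse}, $\tilde J\le J\le\Gamma\tilde J$. Minimizing $\tilde J$ over the feasible polytope to accuracy $\varepsilon/\Gamma$, as in Theorem~\ref{th:convex}, gives the first claim.

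If $\X=\mathbf{0}$ is feasible, it is optimal. Otherwise it violates some inequality by a rational number of polynomial size. Since $\br$ is Lipschitz, $\log(1/J^*)$ is then polynomially bounded. As $\Gamma<1+\tau/4$, the additive error can be absorbed.

ii) For every $k\ge3$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within any constant smaller than $k-1$~\cite{DGKR}. Let $d=\Delta-1$ and
\[
\sigma=\frac{\alpha d\beta}{1-\alpha(d-1)} .
\]
As $\Delta\to\infty$ we have $\sigma\to\tau/2$. Take $\Delta$ so large that $\sigma>\tau/2-1$, and let $k=\lfloor\sigma\rfloor$.

For each vertex $v$ of a $k$-uniform hypergraph, take a complete graph on a node $v$ and a set $H_v$ of $d$ further nodes. The links inside $H_v$ are frozen at one. The $2d$ links between $v$ and $H_v$ have nominal weight zero and interval $[0,\beta]$. We impose
\begin{align}
a_{vj}\rho_v&\ge\beta(\rho_v-1)&&\text{for all } v \text{ and } j\in H_v,\label{eq:c1}\\
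\sum_{v\in e}(\rho_v-1)&\ge\sigma&&\text{for every hyperedge } e.\label{eq:c2}
\end{align}
These are linear inequalities in $\br$, because $\alpha a_{vj}\rho_v=\rho_j-1-\alpha\sum_{i\in H_v\setminus\{j\}}\rho_i$. All degrees equal $\Delta-1$, so Lemma~\ref{lem:compile} turns them into a ranking.

Given a cover, set to $\beta$ the $2d$ links of each of its vertices, and leave the others at zero. Eq.~\eqref{eq:c1} holds. The nodes of $H_v$ have centrality at least $1/(1-\alpha(d-1))$, so $\rho_v-1\ge\sigma$ on the cover, and Eq.~\eqref{eq:c2} holds too. Thus $J^*$ is at most $d\beta^2$ times the size of a minimum cover.

Conversely, let $\X$ be feasible. By Eq.~\eqref{eq:c2} and $\sigma\ge k$, the vertices with $\rho_v\ge2$ form a cover. By Eq.~\eqref{eq:c1}, each of them has $a_{vj}\ge\beta/2$ for all $j\in H_v$, and so contributes at least $d\beta^2/8$ to $J(\X)$. A ratio $\tau/20$ would therefore approximate the minimum cover within
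\[
8\tau/20\le\tau/2-3<\sigma-2<k-1 .\qedhere
\]
\end{proof}

\section{A Worked Example}\label{sec:example}
Let $\z=\mathbf{1}$ and $\alpha\Delta=1/2$, so that $\tau=2\beta$. If no weight may move by more than $1/2$, Theorem~\ref{th:convex} solves every ranking problem on every graph of degree at most $\Delta$.

Now let $\beta=1$, and take a $\Delta$-regular graph with nominal weights zero. The uniform weights $1/2$, $4/5$ and $1$ produce the centralities $4/3$, $5/3$ and $2$. The second flow is thus the midpoint of the other two. Its cost per link is $8/25$, which exceeds the average $5/16$ of the other two costs, so convexity is lost. The levels $4/3$ and $2$ are the two states between which a single node decides in Theorem~\ref{th:local}. For these parameters and $\Delta\ge3$, Theorem~\ref{th:apx} excludes an approximation scheme unless $\mathrm{P}=\mathrm{NP}$, while Theorem~\ref{th:approx} guarantees a cost of at most $\frac43J^*+\varepsilon$.

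\section{Conclusions}\label{sec:concl}
We have studied the least-squares control of $\alpha$-centrality under rankings and other linear specifications. For bounded degrees and unit initial importance, the curve $\alpha\Delta(1+2\beta)=1$ separates convexity from NP-hardness. For smooth local penalties, the same curve separates logarithmic from linear distributed time. Beyond it, for large degrees and unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio is of order $\tau$.

These are worst-case statements, and a particular network may remain tractable above the threshold. For nonuniform initial importance we have proved that $\tau\le1$ is sufficient, but not that it is sharp. Instances without frozen links, and variations constrained to be symmetric, may have thresholds of their own.

\end{document}
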